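\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pos}[1]{\left(#1\right)_{+}}
\newcommand{\mrob}{m_{\mathrm{rob}}}
\newcommand{\mcen}{m_{\mathrm{cen}}}
\newcommand{\mlist}{m_{\mathrm{list}}}
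\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Reg}{Reg}

\title{From Approachability Residuals to Agnostic Density Estimation:\\
Censored Experiments and the Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousquet, Kane, and Moran asked whether every class of distributions that is
agnostically learnable in total variation with some approximation factor is
learnable with factor $2$. The answer is no as posed, and yes when
learnability is required to survive censoring. In fact, realizable
learnability is then enough. We prove that a class $\cQ$ can be learned from
correctly specified data, uniformly over all known observation windows, if and
only if it has estimators satisfying
\[
  \sup_p\,\sup_{q\in\cQ}\;
  \E\pos{\TV(\hat g_T,q)-\TV(p,q)}\longrightarrow0,
\]
where the $T$ observations come from an arbitrary density $p$. This guarantee
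implies factor $2$. No dimension or entropy condition is assumed. At fixed
accuracy, the reduction turns $m$ censored samples into $m^{O(m)}$ agnostic
samples, and we show that $2^{\Omega(m)}$ can be necessary. The proof combines
an approachability game whose support residual is zero with a controller that
shrinks the observation window at almost no cost under $p$. For mixtures of
$k$ Gaussians in $\R^D$, the same game gives factor $2$ at the nearly optimal
sample size $\widetilde O(kD^2/\eps^2)$.
\end{abstract}

\section{Introduction}

An agnostic density estimator receives samples from an unknown $p$ and competes
with a known class $\cQ$. It has factor $\alpha$ if its total variation error
is at most $\alpha\opt+\eps$, where $\opt=\inf_{q\in\cQ}\TV(p,q)$, at a sample
size that does not depend on $p$. Minimum-distance estimation gives factor $3$
\cite{yatracos,devroye}. Bousquet, Kane, and Moran \cite{bkm} reached factor
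$2$ for finite classes, and no smaller factor is possible in general
\cite{chan}. They then asked:
\begin{quote}
``Is it the case that any (possibly infinite) class $\cQ$ that is
$\alpha$-learnable for some $\alpha$ is $\alpha$-learnable for $\alpha=2$?''
\end{quote}
The hypothesis here is only that some learner exists. It supplies no cover of
$\cQ$ and no uniform law of large numbers.

Our aggregation step uses Zhao's account of testing by betting as a Blackwell game
\cite{zhao}, which builds on \cite{blackwell,shimkin}. We take one idea from
it: the gap between an average payoff and a convex target equals the
average support residual plus regret per round. In density estimation, the target is the set of overlap profiles that a
single density can achieve. Our main reduction chooses a \emph{window}: a set outside
which observations are censored. This resembles Zhao's controlled experiments,
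in which each choice is safe under the whole null class.

Windows turn out to decide the question. A learner may depend on a small part
of $q$ that identifies $q$, and misspecification can delete that part. The
deleted part is unknown and varies with $q$, whereas a window is known and is
the same for the whole class. We show that a class that withstands the second
kind of deletion also withstands the first, with the best possible constant.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
\item Under censoring, realizable learnability, $\alpha$-learnability for some
$\alpha$, and $2$-learnability coincide. They hold exactly when the uncensored
class admits the guarantee displayed in the abstract
(Theorem~\ref{thm:main}). This is the main result.
\item The sample cost of this equivalence is exponential. At fixed accuracy,
our upper and lower bounds agree up to a logarithm in the exponent
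(Theorems~\ref{thm:transfer} and~\ref{thm:lower}).
\item Without the censoring requirement, every real $\alpha\geq2$ is the
optimal factor of some class (Proposition~\ref{prop:tags}). This adapts a
construction from \cite{bendavid}.
\item Gaussian mixtures are $2$-learnable at a nearly optimal sample size
(Theorem~\ref{thm:mixtures}). The best earlier factor that we know of at this
sample size is $6$ \cite{bbekm}.
\end{enumerate}

All positive results pass through one object, a short list of functions with a
member lying approximately between $\min(p,q)$ and $q$. They concern sample
size, and we make no claim of computational efficiency.

\section{Two Estimation Protocols}

Fix a $\sigma$-finite measure $\mu$ on a countably generated space $\cX$. All
distributions, including the target $p$, are densities with respect to $\mu$;
on a countable domain this is no restriction. We write
$\norm f=\int|f|\,d\mu$ and $f(A)=\int_Af\,d\mu$, and use $\wedge,\vee$ for
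pointwise minimum and maximum. Thus
\[
  \TV(p,q)=\norm{\pos{p-q}}=1-\norm{p\wedge q}.
\]
Estimators are jointly measurable and may be randomized. Classes are nonempty.
The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

\subsection{Agnostic and robust estimation}

The class $\cQ$ is \emph{$\alpha$-learnable} if for each $\eps>0$ some
estimator, using a fixed number of i.i.d.\ samples from $p$, satisfies
\[
  \E\pos{\TV(\hat g,p)-\alpha\opt}\leq\eps\quad\text{for all }p.
\]
By boundedness and Markov's inequality, this is equivalent to the
high-probability definition in \cite{bkm}. Let $\mrob(\eps)$ be the least
sample size at which some estimator satisfies
\begin{equation}
  \E\pos{\TV(\hat g,q)-\TV(p,q)}\leq\eps
  \quad\text{for all $p$ and all }q\in\cQ.
  \label{eq:robust}
\end{equation}
We call $\cQ$ \emph{losslessly learnable} if $\mrob(\eps)<\infty$ for all
$\eps>0$: a perturbation of $q$ of size $\eta$ then causes error at most
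$\eta+o(1)$. The triangle inequality shows that \eqref{eq:robust} implies
factor $2$ with the same $\eps$ and the same sample size. This is the route to
factor $2$ taken in \cite{bkm,bbekm,kale}.

\subsection{Realizable estimation through a window}

For a measurable window $B\subset\cX$, replace every observation outside $B$
by a new symbol $\bot$. The resulting law and class are
\[
  q^B=q\one_B+q(B^c)\delta_\bot,\qquad \cQ^B=\{q^B:q\in\cQ\}.
\]
Let $\mcen(\eps)$ be the least $m$ such that every window $B$ has a learner
$L_B$ with
\begin{equation}
  \E\,\TV\bigl(L_B(Z_1,\ldots,Z_m),q^B\bigr)\leq\eps
  \quad\text{for all $q\in\cQ$, when the $Z_i$ are i.i.d.\ from }q^B.
  \label{eq:censored}
\end{equation}
We call $\cQ$ \emph{hereditarily learnable} if $\mcen(\eps)<\infty$ for all
$\eps>0$. It is \emph{hereditarily $\alpha$-learnable} if the classes $\cQ^B$
are $\alpha$-learnable at sample sizes independent of $B$.

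The classical sufficient conditions for learning are hereditary. Censoring
does not increase total variation covering numbers. It increases the VC
dimension of the \emph{Yatracos sets} $\{q>q'\}$, $q,q'\in\cQ$, by at most one.

\subsection{The shared order interval}

For an integrable $u\geq0$, put
\[
  \ell(u;p,q)=\norm{\pos{u-q}}+\norm{\pos{p\wedge q-u}}.
\]
This is the $L^1$ distance from $u$ to the order interval $[p\wedge q,q]$, so
it is $1$-Lipschitz in $u$. Also $\ell(0;p,q)\leq1$. An
\emph{$\eps$-sandwich rule} maps samples from $p$ to a finite nonempty list
$\cU$ of such functions, with
\[
  \E\min_{u\in\cU}\ell(u;p,q)\leq\eps
  \quad\text{for all $p$ and all }q\in\cQ.
\]
Let $\mlist(\eps)$ be the least value of $n+\log(2N)$ over rules that use $n$
samples and return at most $N$ functions. A rule does not have to recover any
part of $q$ that $p$ has deleted.

\section{From an Approachability Residual to an Estimator}
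\label{sec:residual}

Fix integrable functions $u_1,\ldots,u_N\geq0$ and consider the convex target
\[
  S=\bigl\{r\in\R^N:\text{some density $g$ has }
       r_i\leq\norm{g\wedge u_i}\text{ for all }i\bigr\}.
\]
On the simplex $\Delta_N$, its support function is
$h_S(w)=\sup_g\sum_iw_i\norm{g\wedge u_i}$. Let $\Reg_T$ be the regret of
normals $w_t\in\Delta_N$ on the losses $h_S(w)-\ip w{r_t}$. Zhao's identity
\cite[Proposition~3.1]{zhao}, with the simplex in place of the unit ball, is
\begin{equation}
  \max_{w\in\Delta_N}\{\ip w{\bar r_T}-h_S(w)\}
  =\frac1T\sum_{t=1}^T\{\ip{w_t}{r_t}-h_S(w_t)\}+\frac{\Reg_T}T.
  \label{eq:identity}
\end{equation}
We choose payoffs whose residuals vanish and whose means dominate the overlaps
of $p$. When the $u_i$ are densities, this recovers the optimal finite-class
sample size of \cite{kale,aamand}, and the response is of the kind obtained by
minimax in \cite{bkm}. We include the argument because our lists contain
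unnormalized functions; we do not count it as a new result.

\begin{proposition}[Zero-residual response]
\label{prop:response}
For each $w\in\Delta_N$ with positive entries, there are a density $g$ and
tests $f_i:\cX\to[0,1]$ such that the payoff $r_i(x)=f_i(x)+\int u_i(1-f_i)$
satisfies:
\begin{enumerate}[(i)]
\item $\int p\,r_i\geq\norm{p\wedge u_i}$ for every density $p$, with equality
for $p=g$;
\item $\ip w{r(x)}=h_S(w)$ for every $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app:quantile} constructs $g$ and the tests so that $f_i=1$ on
$\{u_i>g\}$, $f_i=0$ on $\{u_i<g\}$, and $\sum_iw_if_i$ is constant. Pointwise,
$pf_i+u_i(1-f_i)\geq p\wedge u_i$, with equality for $p=g$. This proves (i).
The function $\ip w{r(x)}$ is constant. By (i), its value is at least
$\sum_iw_i\norm{p\wedge u_i}$ for every $p$, with equality at $g$. This
proves (ii).
\end{proof}

\begin{theorem}[Overlap aggregation]
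\label{thm:aggregate}
From $T$ samples of any density $p$, one can form a density $\hat g$ with
\[
  \E\max_{i\leq N}\pos{\norm{p\wedge u_i}-\norm{\hat g\wedge u_i}}
  \leq3\sqrt{\frac{\log(2N)}T}.
\]
\end{theorem}

\begin{proof}
At round $t$, respond to $w_t$ with $g_t$ and $f_{t,i}$, and evaluate the
payoff $r_t$ at a fresh sample $x_t$. Put
\[
  \xi_{t,i}=r_{t,i}-\norm{g_t\wedge u_i}
           =f_{t,i}(x_t)-\int g_tf_{t,i}\in[-1,1].
\]
Then $\ip{w_t}{\xi_t}$ is the residual in \eqref{eq:identity}, and it is zero.
Only the regret remains, and we bound it in linearized form. Choose
$w_{t,i}\propto\exp(\lambda\sum_{s<t}\xi_{s,i})$. By Hoeffding's lemma,
$\sum_i\exp(\lambda\sum_{s\leq t}\xi_{s,i})$ grows by a factor of at most
$e^{\lambda^2/2}$ per round. With $\lambda=\sqrt{2\log(N)/T}$, this gives
$\max_iT^{-1}\sum_t\xi_{t,i}\leq\sqrt{2\log(N)/T}$. By concavity,
$\hat g=T^{-1}\sum_tg_t$ satisfies
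\[
  \norm{\hat g\wedge u_i}\geq\bar r_{T,i}-\sqrt{2\log(N)/T}
  \quad\text{for all }i.
\]
Given the past, $r_{t,i}$ ranges over an interval of length one and has mean
at least $\norm{p\wedge u_i}$. Hoeffding's lemma and the sub-Gaussian maximal
inequality therefore give
$\E\max_i\pos{\norm{p\wedge u_i}-\bar r_{T,i}}\leq\sqrt{\log(N+1)/(2T)}$.
Add the two bounds.
\end{proof}

\begin{corollary}[Sandwich lists suffice]
\label{cor:list}
Let $\cU$ be a random finite list, and aggregate it using $T$ fresh samples.
For every density $q$,
\[
  \E\pos{\TV(\hat g,q)-\TV(p,q)}
  \leq\E\min_{u\in\cU}\ell(u;p,q)+3\sqrt{\frac{\log(2\,\E|\cU|)}T}.
\]
In particular, $\mrob(2\eps)\leq C\mlist(\eps)/\eps^2$ for $\eps\leq1$.
\end{corollary}

\begin{proof}
For every $u$, we have
$\norm{p\wedge q}\leq\norm{p\wedge u}+\norm{\pos{p\wedge q-u}}$ and
$\norm{\hat g\wedge q}\geq\norm{\hat g\wedge u}-\norm{\pos{u-q}}$. Subtract,
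apply Theorem~\ref{thm:aggregate} conditionally on $\cU$, and use Jensen's
inequality.
\end{proof}

\section{Two Specializations}

\subsection{Tagged classes}

Ben-David, Bie, Kamath, and Lechner \cite{bendavid} separated realizable from
agnostic learning by giving each distribution an atom that names it. Fixing
the mass of this atom gives a negative answer to the question as posed. That
answer is close to implicit in their work; aggregation adds the exact factor.

\begin{proposition}[Every factor occurs]
\label{prop:tags}
For each real $\alpha\geq2$, some class on a countable domain is
$\alpha$-learnable and is not $\alpha'$-learnable for any $\alpha'<\alpha$.
\end{proposition}

\begin{proof}
Put $\tau=1/\alpha$. For each finite nonempty $A\subset\mathbb N$, let $U_A$ be
uniform on $A$, add a point $t_A$ to the domain, and set
$q_A=\tau\delta_{t_A}+(1-\tau)U_A$.

For the lower bound, let $A$ be a uniformly random $k$-subset of
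$\{1,\ldots,k^2\}$ and take $p=U_A$, so that $\opt\leq\tau$. Given $T$ samples,
each unseen point belongs to $A$ with probability at most $k/(k^2-T)$. Every
estimator thus has $\E\norm{\hat g\wedge p}\leq T/k+k/(k^2-T)$. Its expected
error tends to $1>\alpha'\tau$ as $k\to\infty$.

For the upper bound, draw $\lceil(\alpha/\eps)\log(1/\eps)\rceil$ samples.
List $0$ and every $q_A$ whose tag appears, and aggregate to accuracy $\eps$.
If $\opt\geq\tau-\eps/\alpha$, then $\alpha\opt+\eps\geq1$ and any output is
acceptable. Otherwise, each $q_A$ with $\TV(p,q_A)<\tau-\eps/\alpha$ has
$p(t_A)>\eps/\alpha$, so it is listed with probability at least $1-\eps$.
Corollary~\ref{cor:list} and the triangle inequality give
$\E\pos{\TV(\hat g,p)-2\opt}\leq2\eps$.
\end{proof}

These classes are not hereditarily learnable, since the window $B=\mathbb N$
removes all the tags.

\subsection{Mixture models}

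When more is known about a class, a sandwich list can be built directly. We
use three published facts.
\begin{enumerate}[(F1)]
\item If finitely many voters rank finitely many candidates, there is a
committee of at most six candidates such that no other candidate is preferred
to all its members by more than half of the voters \cite{charikar}.
\item For a set class with growth function $\Pi$ and empirical measure $P_n$,
with probability at least $1-\delta$ every set satisfies
$p(A)\leq2P_n(A)+4\log(4\Pi(2n)/\delta)/n$. This follows from Vapnik's relative
deviation inequality \cite{anthony}.
\item A $[0,1]$-valued class of pseudo-dimension at most $d$ has an
$\eta$-cover of size at most $e(d+1)(2e/\eta)^d$ in $L^1(P)$, for every
probability measure $P$ \cite{haussler}.
\end{enumerate}

\begin{theorem}[Factor two for mixtures]
\label{thm:mixtures}
Suppose the Yatracos sets of $\cQ$ have VC dimension at most $d$, where
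$d\geq1$. For $\eps\leq1/2$, the class of $k$-component mixtures of $\cQ$ has
\[
  \mrob(\eps)=O\bigl(kd\log^2(k/\eps)/\eps^2\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compact}, we may assume that $\cQ$ is finite. Put
$\eta=\eps/k$ and $J=\lceil\log_2(1/\eta)\rceil$, and draw
$n=\lceil CdJ^2/\eta\rceil$ samples. Let index $i$ be a voter who ranks $\cQ$
by $q(x_i)$, with ties broken in a fixed order. For each set of voters, fix a
committee as in (F1).

Given $q$, start with all voters. Take their committee, and retain the voters
at which $q$ strictly exceeds every committee member. Do this $J$ times, and
let $\nu_q$ be the maximum of all committee members encountered. Each step
retains at most half of the voters, so
\[
  P_n(q>\nu_q)\leq\eta,\qquad\norm{\nu_q}\leq6J.
\]
By Sauer's lemma, each step has at most $(en/d)^{6d}$ outcomes. Hence there are
$\exp(O(dJ^2))$ distinct functions $\nu_q$. The set $\{q>\nu_q\}$ is an
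intersection of at most $6J$ Yatracos sets. For large $C$, (F2) gives
$p(q>\nu_q)\leq3\eta$ for all $q$, with probability at least $1-\eta$.

The pseudo-dimension of $\cQ$ is at most $d$. Indeed, suppose some points are
shattered at given thresholds, and $q_I$ exceeds its threshold exactly on the
subset $I$. Then $\{q_I>q_{I^c}\}$ cuts out $I$. For each of the functions
$\nu$ above, apply (F3) to the ratios $(q\wedge\nu)/\nu$ under
$P=\nu/\norm\nu$. This gives an $\eta$-cover of $\{q\wedge\nu:q\in\cQ\}$ in
$L^1(\mu)$ of size $\exp(O(dJ))$.

List all sums $\sum_{j\leq k}\lambda_ju_j$, where each $u_j$ belongs to one of
these covers and each $\lambda_j\in[0,1]$ is a multiple of $\eta$. The list has
size $\exp(O(kdJ^2))$ and contains $0$. For a mixture $q=\sum_j\lambda_jq_j$,
the function $v=\sum_j\lambda_j(q_j\wedge\nu_{q_j})$ is at most $q$. On the
event above, it equals $q$ outside a set of $p$-mass at most $3\eps$, so
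$\ell(v;p,q)\leq3\eps$. Rounding the weights down and passing to the covers
moves $v$ by at most $2\eps$. We have a $6\eps$-sandwich rule, and
Corollary~\ref{cor:list} finishes the proof after rescaling $\eps$.
\end{proof}

For Gaussians in $\R^D$, Yatracos sets are defined by quadratic inequalities,
so $d=O(D^2)$. The resulting sample size matches the realizable lower bound
$\widetilde\Omega(kD^2/\eps^2)$ of \cite{ashtiani} up to logarithms.

\section{Realizable--Agnostic Reductions}

We now drop all structural assumptions. The only resource is the family of
learners in \eqref{eq:censored}.

\subsection{Three lines of earlier work}

The first line concerns the approximation factor. For finite classes, the
factor-$2$ learner of \cite{bkm} was made nearly sample-optimal in
\cite{bbekm}. Kale, Shaeiri, and Talwar \cite{kale} removed the remaining
logarithms by running multiplicative weights with at most one sample per
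round. Aamand et al.\ \cite{aamand} obtain the optimal sample size in nearly
linear time for proper, mixture, and unrestricted outputs. These results
extend to an infinite class once a suitable finite list is available. Our task
is to decide when such a list can be found.

The second line reduces agnostic learning to realizable learning. Hopkins et
al.\ \cite{hopkins} do so in many supervised settings by using a realizable
learner to generate candidates. Robust sample compression \cite{ashtiani}
generates candidates for density estimation. Sandwich lists are related to
both, but ask only for the part of $q$ that is present in $p$. For
distributions, \cite{bendavid} shows that realizable learnability gives
robustness to added mass, by running the learner on subsamples, and does not
give robustness to deleted mass. We reuse subsample enumeration in
Section~\ref{sec:converse}. Deleted mass is the difficulty addressed in
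Section~\ref{sec:windows}.

The third line studies observation windows directly. Work on truncated
statistics, such as \cite{daskalakis}, designs estimators for particular
families observed on a known set. Here the window is a control variable in a
reduction, and the actual data are never censored.

\subsection{An exact dictionary}

\begin{theorem}[Characterization]
\label{thm:main}
For every class $\cQ$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\cQ$ is hereditarily learnable.
\item $\cQ$ is hereditarily $\alpha$-learnable for some finite $\alpha$.
\item $\cQ$ is hereditarily $2$-learnable.
\item $\cQ$ is losslessly learnable.
\item $\mlist(\eps)<\infty$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

Conditions (d) and (e) do not mention windows. Heredity is therefore necessary
for any learner that reaches factor $2$ through \eqref{eq:robust}. The
quantitative links are as follows, with $m=\max\{2,\mcen(\eps)\}$.

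\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Reduction & Bound & Location\\
\midrule
Censored to lossless & $\mrob(30\eps)\leq m^{Cm}\eps^{-2}\log(1/\eps)$
  & Theorem~\ref{thm:transfer}\\
Lossless to lists & $\mlist(6\eps)\leq C\eps^{-9}(1+\mrob(c\eps^6))$
  & Theorem~\ref{thm:converse}\\
Lists to lossless & $\mrob(2\eps)\leq C\eps^{-2}\mlist(\eps)$
  & Corollary~\ref{cor:list}\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.
Theorems~\ref{thm:transfer} and~\ref{thm:converse} below give
(a)$\Rightarrow$(d)$\Rightarrow$(e).

For (e)$\Rightarrow$(c), fix $B$ and a target $p'$ on $\cX\cup\{\bot\}$.
Replace each observed $\bot$ by a draw from a fixed density on $\cX$. This
produces samples from a density $p$ with $p\geq p'$ on $\cX$. Run an
$\eps$-sandwich rule, and replace each listed $u$ by the functions
$u\one_B+a\delta_\bot$, where $a\in[0,1]$ ranges over multiples of $\eps$. For
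each $q$, some $a$ satisfies
$\ell(u\one_B+a\delta_\bot;p',q^B)\leq\ell(u;p,q)+\eps$. The sample and list
sizes do not depend on $B$. Apply Corollary~\ref{cor:list}.
\end{proof}

\subsection{Controlled windows: removing the clean samples}
\label{sec:windows}

In the next two lemmas, $\cX$ and $\cQ$ are finite, $\eps\leq1/2$, and
\eqref{eq:censored} holds with $m\geq2$. Averaging over internal randomness
does not increase the error, so we take each $L_B$ to be deterministic. No
bound will depend on $|\cX|$ or $|\cQ|$.

The first goal is an \emph{envelope}: a function of bounded mass that nearly
dominates $p\wedge q$. The learner $L_B$ would supply one on $B$ if we had $m$
samples from $q^B$. We call these unavailable samples \emph{hints} and remove
them one at a time. In place of a hint, we try many samples from $p$. The hints
that would have done noticeably better form a set $F$, which has little
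$p$-mass whatever $p$ is. If $F$ also has little $q$-mass, the hint was not
needed. Otherwise, closing the window on $F$ removes a definite amount of $q$
and almost none of $p$. Thus shrinking the window is an approximately
null-safe action, where the null says that the hint has law $p$.

\begin{lemma}[Envelopes]
\label{lem:envelope}
There is a rule that maps $m^{O(m)}\eps^{-2}\log(1/\eps)$ samples from $p$ to a
function $\nu\geq0$ with $\norm\nu\leq M$, where
$\log M=O(m^2\log(m/\eps))$, such that
\[
  \E\norm{\pos{p\wedge q-\nu}}\leq4\eps
  \quad\text{for all $p$ and all }q\in\cQ.
\]
\end{lemma}

\begin{proof}
Write $D_B(\nu)=\int_B\pos{p\wedge q-\nu}$, and set
\[
  \gamma=\frac1{16m},\quad \theta=\frac\eps{16m^2},\quad
  n=\Bigl\lceil\frac{\log(1/\gamma)}\theta\Bigr\rceil,\quad
  k=\Bigl\lceil\frac n{\theta\gamma}\Bigr\rceil,\quad
  e_r=2\eps+rm\theta.
\]
We prove the following claim by induction on $r=0,\ldots,16m$. Every window $B$
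has a rule $V_{r,B}$, using $T_r$ samples from $p$ and no hints, whose output
has mass at most $M_r$ and satisfies
\begin{equation}
  \Pp\bigl(D_B(V_{r,B})>e_r\bigr)\leq\gamma
  \quad\text{for all $p$ and all $q\in\cQ$ with }q(B)\leq r\gamma.
  \label{eq:induction}
\end{equation}
For $r=0$, output zero, with $T_0=0$ and $M_0=1$. Now let $r\geq1$, fix $B$, and
suppose $q(B)\leq r\gamma$. The rules constructed below do not depend on $p$
or $q$.

\emph{Removing one hint.}
Suppose a rule uses samples from $p$ and $j\geq1$ independent hints from $q^B$.
Suppose that its output has $D_B>a$ with probability at most $\beta$, where
$a\geq e_{r-1}$. We build a rule with $j-1$ hints whose output has
$D_B>a+\theta$ with probability at most $\beta+4\gamma$.

Draw all inputs of the old rule except its last hint. Let $\nu_z$ be its output
when that hint equals $z\in\cX\cup\{\bot\}$. Draw fresh samples
$x_1,\ldots,x_k,y_1,\ldots,y_n$ from $p$, and define
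\[
  \nu'=\nu_\bot\vee\nu_{x_1}\vee\cdots\vee\nu_{x_k},\qquad
  F=\{z\in\cX:\nu_z(y_l)>\nu'(y_l)\text{ for some }l\leq n\}.
\]
The new rule outputs $\nu'+V_{r-1,B\setminus F}$, running the second term on
fresh samples.

For the analysis, draw an independent last hint $Z\sim q^B$. The event
$D_B(\nu_Z)>a$ has probability at most $\beta$. Each of the following four
events has probability at most $\gamma$.
\begin{enumerate}[(1)]
\item $p(F)>\theta$. Let $z\sim p$ be independent. Given the old inputs and
$y_l$, the values $\nu_z(y_l),\nu_{x_1}(y_l),\ldots,\nu_{x_k}(y_l)$ are i.i.d.
The first is strictly largest with probability at most $1/(k+1)$. Hence
$\E\,p(F)\leq n/(k+1)\leq\theta\gamma$, and Markov's inequality applies.
\item $q(B\cap F)\geq\gamma$ and
$D_{B\setminus F}(V_{r-1,B\setminus F})>e_{r-1}$. Here
$q(B\setminus F)\leq(r-1)\gamma$, so the induction hypothesis applies
conditionally on $F$.
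\item $q(B\cap F)<\gamma$ and $Z\in F$. The hint $Z$ is independent of $F$.
\item $Z\notin F$ and $p(\nu_Z>\nu')>\theta$. This is impossible for $Z=\bot$.
Otherwise all the $y_l$ miss the set $\{\nu_Z>\nu'\}$, which is independent of
them. The probability is at most $e^{-n\theta}\leq\gamma$.
\end{enumerate}
Suppose none of these five events occurs. If $q(B\cap F)\geq\gamma$, then
\[
  D_B(V_{r-1,B\setminus F})\leq e_{r-1}+p(F)\leq a+\theta.
\]
If $q(B\cap F)<\gamma$, then $Z\notin F$, and
\[
  D_B(\nu')\leq D_B(\nu_Z)+p(\nu_Z>\nu')\leq a+\theta.
\]
The new output dominates both functions, so it has the stated guarantee.

\emph{Completing the induction.}
Start with the restriction of $L_B$ to $\cX$. It uses $m$ hints and has mass at
most one. By \eqref{eq:censored} and Markov's inequality, it has $D_B>e_{r-1}$
with probability at most $1/2$. After $m$ removals, we have a rule without
hints for which $\Pp(D_B>e_r)\leq1/2+4m\gamma=3/4$. Let $V_{r,B}$ be the sum of
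$s=\lceil4\log(16m)\rceil$ independent runs. Since $(3/4)^s\leq\gamma$, this
proves \eqref{eq:induction}. We may take
\[
  T_r=sm(k+n+T_{r-1}),\qquad M_r=s(k+2)^mM_{r-1}.
\]
At $r=16m$, we have $r\gamma=1$, $e_r=3\eps$, $T_r\leq m^{O(m)}\eps^{-2}$, and
$\log M_r=O(m^2\log(m/\eps))$. Take $B=\cX$ and sum $\lceil\log(1/\eps)\rceil$
independent runs. The result has $D_\cX\leq3\eps$ except with probability
$\eps$, and $D_\cX\leq1$ always.
\end{proof}

Step (1) is the rank bound used in conformal prediction \cite{vovk}. In
betting terms, $(k+1)\one_F(z)/n$ is an e-variable under $z\sim p$. The proof
never has to find out whether this bet would win under $q$, because it adds the
envelopes for both cases.

\subsection{A finite-sample transfer theorem}

It remains to show that only boundedly many shapes fit under an envelope. We
use a second choice of window, which removes the points where a member of the
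class is far above the envelope.

\begin{lemma}[Covers under an envelope]
\label{lem:cover}
If $\nu\geq0$ and $\norm\nu\leq M$ with $M\geq1$, then
$\{q\wedge\nu:q\in\cQ\}$ has a $9\eps$-cover in $L^1$ whose size has logarithm
at most $m^{O(m)}\log(2M/\eps)$.
\end{lemma}

\begin{proof}
Take a maximal family in $\cQ$ whose truncations $q\wedge\nu$ are pairwise more
than $9\eps$ apart. These truncations form a cover. Define
\[
  K_0=1,\qquad N_r=\lceil8(2K_rM)^m\rceil,\qquad K_{r+1}=N_r/\eps
  \qquad(0\leq r<4m).
\]
For each $q$, the $4m$ sets $\{K_r\nu<q\leq K_{r+1}\nu\}$ are disjoint. Assign
to $q$ an index $r$ for which this set has $q$-mass at most $1/(4m)$.

Suppose that $N_r$ members of the family receive the index $r$. Let $B$ be the
set on which all these $N_r$ densities are at most $K_{r+1}\nu$. Then
$\nu(B^c)\leq N_r/K_{r+1}=\eps$. Any two of them therefore satisfy
\[
  \norm{q^B-(q')^B}\geq\norm{(q\wedge\nu-q'\wedge\nu)\one_B}>8\eps.
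\]
So the events $G_q=\{\norm{L_B-q^B}\leq4\eps\}$ are disjoint subsets of
$(\cX\cup\{\bot\})^m$. Under $(q^B)^{\otimes m}$, the event $G_q$ has
probability at least $1/2$. With probability at least $3/4$, all $m$
observations lie in $\{q\leq K_r\nu\}\cup\{\bot\}$, where $q^B$ is dominated by
$\omega=K_r\nu+\delta_\bot$. It follows that $\omega^{\otimes m}(G_q)\geq1/4$.
Summing gives $N_r/4\leq(K_rM+1)^m$, which contradicts the choice of $N_r$.

The family thus has fewer than $\sum_{r<4m}N_r\leq4mK_{4m}$ members. The
recursion $\log K_{r+1}\leq m\log K_r+m\log(2M)+\log(9/\eps)$ gives the bound.
\end{proof}

\begin{theorem}[Censored-to-agnostic transfer]
\label{thm:transfer}
For every class $\cQ$ and $\eps\leq1/30$, with $m=\max\{2,\mcen(\eps)\}$,
\[
  \mrob(30\eps)\leq m^{Cm}\,\eps^{-2}\log(1/\eps).
\]
\end{theorem}

\begin{proof}
First let $\cX$ and $\cQ$ be finite. Compute $\nu$ by
Lemma~\ref{lem:envelope}, and list the cover from Lemma~\ref{lem:cover}. Since
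$\ell(q\wedge\nu;p,q)=\norm{\pos{p\wedge q-\nu}}$, this is a $13\eps$-sandwich
rule. The logarithm of its list size is at most $m^{O(m)}\log(1/\eps)$.
Corollary~\ref{cor:list} gives \eqref{eq:robust} with error $14\eps$ at the
stated sample size.

In general, Lemma~\ref{lem:discrete} moves any finite subclass to a finite
domain, with $2\eps$ in place of $\eps$ in \eqref{eq:censored}. The subclass
then satisfies \eqref{eq:robust} with error $28\eps+\eps$. The sample size
depends only on $m$ and $\eps$, so Lemma~\ref{lem:compact} extends the
guarantee to $\cQ$.
\end{proof}

\subsection{The converse reduction}
\label{sec:converse}

If the data law lies pointwise between two members of $\cQ$, a lossless learner
must return a density that also lies nearly between them. Its output therefore
contains almost no spurious mass. We use this to grow a sandwich.

\begin{theorem}[Lossless learners yield lists]
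\label{thm:converse}
For $\eps\leq1$, we have $\mlist(6\eps)\leq C\eps^{-9}(1+\mrob(c\eps^6))$.
\end{theorem}

\begin{proof}
Put $\beta=\eps^2$, $\eta=\beta/6$, and $\zeta=c\eps^6$. Let $L$ satisfy
\eqref{eq:robust} with error $\zeta$ using $m=1+\mrob(\zeta)$ samples.

\emph{One anchor.}
Fix $q_0\in\cQ$. We build a list that, with high probability, contains a
function $g$ with
\begin{equation}
  \norm{\pos{g-q\vee q_0}}\leq\beta,\qquad
  \norm{\pos{p\wedge q-g}}\leq\beta.
  \label{eq:anchor}
\end{equation}
The list consists of the nodes of a tree of depth $K=\lceil2/\beta\rceil$ with
root $q_0$. At a node $g$, draw $n=\lceil3m/\zeta\rceil$ points from
$(g+p)/(\norm g+1)$. Each draw needs at most one sample from $p$, and all nodes
at the same depth share one fresh block of $n$ samples. Run $L$ on every
subsequence of length $m$. Each output $h$ gives a child $h\vee q_0$. Every node
has $g\geq q_0$ and $\norm g\leq2$.

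We follow one path, using the potential
$\psi(g)=\norm{\pos{q\wedge g-q_0}}\in[0,1]$. The root satisfies the first
inequality in \eqref{eq:anchor}. Suppose that the current node $g$ violates
the second. Set
\[
  a=\pos{q\wedge(g\vee p)-q_0},\qquad \Delta=\TV(q,q_0),\qquad
  p'=q_0+a-\frac{\norm a}\Delta\pos{q_0-q}.
\]
Since $g\geq q_0$, we have
$\norm a=\psi(g)+\norm{\pos{p\wedge q-g}}>\psi(g)+\beta$. Also
$a\leq\pos{q-q_0}$. Hence $\Delta\geq\norm a>0$, and $p'$ is a density with
\[
  p'\leq g+p,\qquad \TV(p',q_0)=\norm a,\qquad \TV(p',q)=\Delta-\norm a.
\]
Rejection sampling from $(g+p)/(\norm g+1)$ yields $m$ independent draws from
$p'$ after at most $3m$ proposals in expectation. Except with probability
$\zeta$, these draws form one of the subsequences tried. The algorithm does not
need to know which one. By \eqref{eq:robust}, except with further probability
$2\zeta/\eta$, the corresponding output satisfies
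\[
  \TV(h,q_0)\leq\norm a+\eta,\qquad \TV(h,q)\leq\Delta-\norm a+\eta.
\]
The inequality $2\pos{h-q\vee q_0}\leq|h-q|+|h-q_0|-|q-q_0|$ now gives
$\norm{\pos{h-q\vee q_0}}\leq2\eta$. So the child satisfies the first
inequality in \eqref{eq:anchor}. The triangle inequality gives
$\TV(h,q_0)\geq\norm a-\eta$, and therefore
\[
  \psi(h\vee q_0)=\norm{\pos{h-q_0}}-\norm{\pos{h-q\vee q_0}}
  \geq\norm a-3\eta>\psi(g)+\beta/2.
\]
This cannot happen $K$ times. Some node thus satisfies \eqref{eq:anchor},
except with probability at most $3K\zeta/\eta$.

\emph{Several anchors.}
Start with any $q_1\in\cQ$. While some $q\in\cQ$ has
$\norm{\pos{\min_jq_j-q}}>\eps$, add it as an anchor. Each addition lowers
$\norm{\min_jq_j}$ by more than $\eps$, so we stop with $k\leq2/\eps$ anchors.
Build a tree for each anchor. List $0$ and all functions $u=\min_jg_j$ with one
node $g_j$ from each tree. If every $g_j$ satisfies \eqref{eq:anchor} for its
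anchor, then the identity $\min_j(q\vee q_j)=q\vee\min_jq_j$ gives
\[
  \ell(u;p,q)\leq(k\beta+\eps)+k\beta\leq5\eps.
\]
The failure probability is at most $3kK\zeta/\eta$, which is at most $\eps$ for
small $c$. The number of samples and the logarithm of the list size are both
$O(kKn)=O(m\eps^{-9})$.
\end{proof}

\subsection{The exponential cost is necessary}

A single rare tag can be removed by a window. We now use tags at $R$ levels of
rarity. A window that retains appreciable mass can suppress a level for only a
limited set of indices, and the preceding level narrows that set to a short
list.

\begin{theorem}[Exponential separation]
\label{thm:lower}
For every $\alpha\geq2$ and integer $R\geq1$, there is a finite class with
$\mcen(\eps)\leq C\alpha R/\eps^3$ for all $\eps\leq1$, for which
$\alpha$-learning to accuracy $1/16$ requires at least $2^R$ samples.
\end{theorem}

\begin{proof}
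Put $\tau=1/(16\alpha)$, $\pi_r=2^{-2^r}$, and $N=1/\pi_{R+1}$. Under $\mu$, let
the bits $x_{i,r}$, for $1\leq i\leq N$ and $0\leq r\leq R$, be independent
with means $\pi_r$. Write $\mu_{i,r}=\mu(\,\cdot\mid x_{i,r}=1)$ and set
\[
  q_i=(1-\tau)\mu_{i,0}+\frac\tau R\sum_{r=1}^R\mu_{i,r}.
\]

\emph{Agnostic learning.}
The targets $p_i=\mu_{i,0}$ have $\opt\leq\tau$ and pairwise distance $1/2$. An
$\alpha$-learner with accuracy $1/16$ has $\E\,\TV(\hat g,p_i)\leq1/8$ under
$p_i$. The events $\{\TV(\hat g,p_i)<1/4\}$ are disjoint, and the $i$th has
probability at least $1/2$ under $p_i$. With $T$ samples,
$p_i^{\otimes T}\leq2^T\mu^{\otimes T}$. Summing over $i$ gives $N/2\leq2^T$,
so $T\geq2^R$.

\emph{Censored learning.}
Fix $B$, and put $b=\mu(B)$ and $b_{i,r}=\mu_{i,r}(B)$. Bessel's inequality for
$\one_B$ and the standardized bits gives $\sum_i\pi_r(b_{i,r}-b)^2\leq1$. Hence
\[
  I_r=\{i:|b_{i,r}-b|\geq\eps/4\}
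  \quad\text{satisfies}\quad |I_r|\leq\frac{16}{\eps^2\pi_r}.
\]
The set $I_{R+1}=\{1,\ldots,N\}$ obeys the same size bound. Since
$\pi_{r+1}=\pi_r^2$, the set $J_r=I_r\cup I_{r+1}$ has at most
$32/(\eps\pi_r)^2$ elements.

If $q_i(B)\geq\eps$, then some $r\leq R$ has $i\in J_r$ and
$b_{i,r}\geq\eps/4$. When $b\leq\eps/2$, take any $r$ with $b_{i,r}\geq\eps$;
then $i\in I_r$. When $b>\eps/2$, take the largest $r\leq R$ with
$b_{i,r}\geq\eps/4$; then $i\in I_{r+1}$.

Draw $n=2\lceil4R\log(2/\eps)/(\tau\eps)\rceil$ samples from $q_i^B$. List
$\delta_\bot$. Also list $q_j^B$ whenever, for some $r$, we have $j\in J_r$ and
at least two uncensored samples have $x_{j,r}=1$. If $q_i(B)<\eps$, then
$\delta_\bot$ is within $2\eps$ of $q_i^B$ in $L^1$. Otherwise, for the level
$r$ found above, each sample is uncensored and has $x_{i,r}=1$ with probability
at least $\tau\eps/(4R)$. Each half of the sample then contains such a point,
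except with total probability $\eps$. In both cases,
$\E\min_u\ell(u;q_i^B,q_i^B)\leq2\eps$.

For $j\neq i$, the bit $x_{j,r}$ has mean $\pi_r$ under $q_i$. The expected list
size is thus at most
\[
  2+\sum_{r=0}^R|J_r|\binom n2\pi_r^2\leq2+\frac{16(R+1)n^2}{\eps^2}.
\]
Corollary~\ref{cor:list} gives error $3\eps$ with
$O(\eps^{-2}\log(Rn/\eps))$ further samples. The total is
$O(\alpha R/\eps^3)$. Rescale $\eps$.
\end{proof}

\section{Conclusion}

Learnability with some factor does not by itself give factor $2$. Once
learnability holds uniformly over observation windows, every finite factor can
be replaced by $2$, and a realizable learner is all that is needed. The classes
with this property are exactly the losslessly learnable ones. Control of the
window produces an envelope, a cover under the envelope gives a sandwich list,
and the zero-residual game turns that list into an estimator.

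Two questions remain. At fixed accuracy, the cost of the reduction lies between
$2^{\Omega(m)}$ and $2^{O(m\log m)}$, and we do not know whether the logarithm
is needed. Also, we have not characterized $2$-learnability without censoring.
Proposition~\ref{prop:tags} with $\alpha=2$ shows that it is strictly weaker
than the conditions of Theorem~\ref{thm:main}.

\section{Disclosure}

This manuscript and its proofs were written by Claude, an AI system made by
Anthropic. The proofs have not been refereed or machine-checked.

\appendix
\section{Auxiliary Derivations}

\subsection{The quantile response}
\label{app:quantile}

If $\norm{\max_iu_i}\leq1$, choose a density $g\geq\max_iu_i$ and set all
$f_i=0$. If $\norm{\min_iu_i}\geq1$, choose a density $g\leq\min_iu_i$ and set
all $f_i=1$. Otherwise, for $s\in(0,1)$, define the weighted quantiles
\[
  a_s(x)=\min\{z:w\{i:u_i(x)\leq z\}\geq s\},\qquad
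  b_s(x)=\min\{z:w\{i:u_i(x)\leq z\}>s\}.
\]
These are the left- and right-continuous versions of one nondecreasing step
function of $s$. It jumps only at subset sums of $w$ and runs from $\min_iu_i$
to $\max_iu_i$. Some $s$ therefore has $\norm{a_s}\leq1\leq\norm{b_s}$. Let $g$
be a convex combination of $a_s$ and $b_s$ with mass one. At every $x$,
\[
  w\{i:u_i(x)>g(x)\}\leq1-s\leq w\{i:u_i(x)\geq g(x)\}.
\]
Set $f_i(x)=1$ if $u_i(x)>g(x)$ and $f_i(x)=0$ if $u_i(x)<g(x)$. Give the tied
indices the common value in $[0,1]$ that makes $\sum_iw_if_i(x)=1-s$.

\subsection{Passing to finite classes and domains}

\begin{lemma}
\label{lem:compact}
If every finite subclass of $\cQ$ satisfies \eqref{eq:robust} with $T$ samples
and error $\eps$, then so does $\cQ$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:robust} equals
$\E\pos{\norm{p\wedge q}-\norm{\hat g\wedge q}}$. It is convex in $\hat g$ and
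continuous in $q$. Since $L^1(\mu)$ is separable, $\cQ$ has a dense sequence
$(q_i)$. Let $\hat g_n$ be an estimator for $\{q_1,\ldots,q_n\}$, made
deterministic by averaging.

Choose a probability measure $\mu_0$ equivalent to $\mu$. As functions of the
sample and the evaluation point, the $\hat g_n$ are bounded in
$L^1(\mu_0^{\otimes T}\otimes\mu)$. Koml\'os's theorem \cite{komlos} says that
an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge
almost everywhere; a change of density extends it to $\sigma$-finite measures.
Call the limit $\hat g$. For almost every sample, Fatou's lemma gives
$\norm{\hat g}\leq1$, and the overlaps with each $q_i$ converge by dominated
convergence. Since $p^{\otimes T}\ll\mu_0^{\otimes T}$, convexity and bounded
convergence give the required bound for every $p$ and $q_i$. Continuity gives
it for every $q\in\cQ$. Finally, add $(1-\norm{\hat g})q_1$ to $\hat g$, which
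can only increase overlaps, and output $q_1$ on the exceptional null set.
\end{proof}

\begin{lemma}
\label{lem:discrete}
Suppose a finite class $\cQ$ satisfies \eqref{eq:censored} with $m\geq1$
samples and error $\eps$. There is a finite class $\cQ^\flat$ on a finite
domain that satisfies \eqref{eq:censored} with $m$ samples and error $2\eps$.
Any guarantee \eqref{eq:robust} for $\cQ^\flat$ transfers to $\cQ$ with
additional error at most $\eps$.
\end{lemma}

\begin{proof}
Let $\bar q$ be the average of $\cQ$. The ratios $q/\bar q$ are bounded on
$\{\bar q>0\}$. Partition this set into finitely many cells on which every
ratio varies by at most $\eps/m$, and add the cell $\{\bar q=0\}$. Let
$p^\flat$ be the law of the cell under $p$, and put
$\cQ^\flat=\{q^\flat:q\in\cQ\}$. For a law $g$ on cells, let
$g^\sharp=\sum_Ag(A)\bar q(\cdot\mid A)$, using $\bar q$ itself when
$\bar q(A)=0$. Both maps contract total variation, and
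$\TV((q^\flat)^\sharp,q)\leq\eps/m$.

A window on the cells corresponds to a union $B$ of cells. Replace each
observed cell $A$ by a draw from $\bar q(\cdot\mid A)$, run $L_B$, and map its
output back to cells. The joint law of the simulated sample is within $\eps$ of
$(q^B)^{\otimes m}$, so the expected error is at most $2\eps$. For the last
claim, run the estimator for $\cQ^\flat$ on the cells of the observations and
return $\hat g^\sharp$. Then
\[
  \TV(\hat g^\sharp,q)-\TV(p,q)
  \leq\TV(\hat g,q^\flat)-\TV(p^\flat,q^\flat)+\eps.\qedhere
\]
\end{proof}

\end{document}
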